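# On the sufficiency of the maximum principle and exact scalarization for periodic multiobjective control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A multiobjective control problem is MP-pseudoinvex when all its Pontryagin extremals are Pareto optimal. In general such extremals need not minimize any weighted sum of the objectives. This paper treats autonomous, fully actuated problems with fixed endpoints whose $k$ running costs are smooth, periodic in the state, and superlinear with positive definite Hessian in the control. If MP-pseudoinvexity holds for all endpoints and arbitrarily long horizons, then every extremal is the unique global solution of the weighting problem defined by any one of its multipliers. Local weak Pareto optimality of a dense set of extremals is enough. The proof rests on a sharp bound, $k-1$, for the Morse index of every multiplier, obtained without a constraint qualification. No prescribed finite horizon suffices for the conclusion. For costs quadratic in the control, sufficiency on all horizons is characterized by explicit pointwise conditions.

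**Keywords** Optimal control · Multiobjective optimization · Generalized convexity · Scalarization · Conjugate points

## 1 Opening words

The aim of this work is to show that, for a natural class of multiobjective control problems, sufficiency of the maximum principle by itself makes the weighted sum method exact.

The study of problems whose stationary points are all optimal goes back to Hanson [12] and Martin [16]. With several objectives the property splits in two. One may ask that every stationary point be Pareto optimal, or that it solve a scalar weighting problem. These requirements lead to pseudoinvexity and invexity, respectively; see Osuna-Gómez et al. [19], Arana-Jiménez et al. [4] and Ivanov [14]. The control versions, MP-pseudoinvexity and MP-invexity, were introduced by de Oliveira, Silva and Rojas-Medar [11] and extended to nonsmooth data by de Oliveira and Silva [10]. In [10], the first notion characterizes sufficiency of the maximum principle, and the second is imposed to obtain scalarization. Recent work on weighted sums without convexity concerns generic uniqueness of the selected objective vector (Klemenc and Scagliotti [15]) and transformations of the objectives (Neussel and Stein [18]).

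A control problem belongs to a family indexed by its horizon and endpoints. This suggests a question which does not seem to have been asked: *if the whole family is MP-pseudoinvex, is any further hypothesis needed for scalarization?*

For smooth, autonomous, fully actuated problems that are periodic in the state and satisfy the Tonelli conditions, none is needed (Theorem 5). Every extremal is then the unique solution of the weighting problem of each of its multipliers. Moreover, the set of dominated cost vectors is convex, and the objectives are invex with a common kernel (Corollary 1). A weaker conclusion holds when only one weighted sum of the costs is regular and the individual costs are merely continuous (Theorem 6).

The main difficulty is that an extremal may have many multipliers. When the multiplier is unique, classical second order conditions bound its Morse index by $k-1$; see Wan [20]. Without uniqueness, the index conditions of Agrachev [1] and Arutyunov [6] control only *some* multiplier, and others can have arbitrarily large index (Example 1). Conditions valid for every multiplier are known under a constant rank assumption on a full neighbourhood in the decision space (Andreani et al. [3]). Theorem 4 bounds the index of *every* multiplier with no such assumption, by using the optimality of neighbouring extremals.

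Several ingredients are borrowed. Lemma 1 belongs to Agrachev's topological theory of quadratic maps [1,2]. Averaging the index over an invariant measure is the idea behind the asymptotic Maslov index; see Contreras et al. [8]. The proof of Theorem 6 adapts the replication argument of Debreu and Scarf [9]. Two scalar results, from [5] and from [7,13], are quoted in Sect. 2.5.

Section 2 fixes the setting. Section 3 proves the index bound on a single horizon and shows that it is sharp. Section 4 passes to long horizons and gives the scalarization results and the explicit criteria.

## 2 Preliminaries

### 2.1 Notation

The inequalities $\le$ and $<$ between vectors are componentwise. Put
$$\mathbb R^k_{++}=\{w\in\mathbb R^k: w>0\},\qquad \Sigma=\{w\in\mathbb R^k: w\ge0,\ w_1+\dots+w_k=1\}.$$
The vertices of $\Sigma$ are $e_1,\dots,e_k$. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite.

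The separation theorem will be used in the following form.

**(S)** If a nonempty convex set $D\subset\mathbb R^k$ contains no vector $d<0$, then some $v\in\Sigma$ satisfies $v\cdot d\ge0$ for all $d\in D$.

### 2.2 The multiobjective optimal control problem

Let $L=(L_1,\dots,L_k):\mathbb R^n\times\mathbb R^n\to\mathbb R^k$. For $T>0$ and $a,b\in\mathbb R^n$, problem $\mathrm{MCP}(T,a,b)$ is
$$
\begin{aligned}
&\text{minimize } && J(x)=\int_0^T L(x(t),u(t))\,dt\\
&\text{subject to } && \dot x(t)=u(t)\in\mathbb R^n\ \text{ a.e.},\qquad x(0)=a,\quad x(T)=b.
\end{aligned}
$$
It takes the Mayer form of [10] after adding the states $\dot y=L(x,u)$, $y(0)=0$, with objective $y(T)$. A system $\dot x=f(x)+B(x)u$, with $f,B$ smooth and periodic and $B(x)$ invertible, reduces to this one by taking the velocity as the control.

A *feasible process* is identified with its trajectory, an absolutely continuous arc from $a$ to $b$ with integrable costs. A feasible $\bar x$ is

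- *Pareto optimal* if no feasible $x$ has $J(x)\le J(\bar x)$ and $J(x)\ne J(\bar x)$;
- *weak Pareto optimal* if no feasible $x$ has $J(x)<J(\bar x)$.

A smooth $\bar x$ is *locally weak Pareto optimal* if the second condition holds among smooth feasible arcs in a $C^1$ neighbourhood of $\bar x$. When endpoints are not mentioned, they are those of the arc under discussion.

For $v\in\mathbb R^k$ write $L_v=v\cdot L$. For $w\in\Sigma$, the *weighting problem* $\mathrm P(w)$ is to minimize $w\cdot J$ over the feasible processes.

### 2.3 Hypotheses

Except in Sect. 4.3, each $L_j$ satisfies the following conditions.

**(H1)** $L_j$ is of class $C^\infty$.

**(H2)** $\partial_{uu}L_j$ is positive definite, and $L_j(x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly in $x$.

**(H3)** $L_j(\cdot,u)$ is periodic with respect to a fixed lattice $\Gamma\subset\mathbb R^n$ of rank $n$.

No convexity in the state is assumed.

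### 2.4 The maximum principle

The unmaximized Hamiltonian is $p\cdot u-\lambda_0L_w(x,u)$, with $w\in\Sigma$ and $\lambda_0\in\{0,1\}$. If $\lambda_0=0$, maximization over $u\in\mathbb R^n$ gives $p=0$, which is excluded. So all extremals are normal, and the maximum principle reads $p=\partial_uL_w$, $\dot p=\partial_xL_w$. Define
$$\mathcal E_v[x]=\partial_xL_v(x,\dot x)-\frac{d}{dt}\partial_uL_v(x,\dot x),\qquad v\in\mathbb R^k .$$
The extremals are then the smooth solutions of $\mathcal E_w[x]=0$. Such an arc is called a *$w$-extremal*, and $w$ is one of its *multipliers*.

For $w\ge0$, $w\ne0$, let $x_{w,z}$ be the solution with $(x(0),\dot x(0))=z$. It exists for all times, because energy is conserved and its sublevel sets are compact modulo $\Gamma$. It depends smoothly on $(t,w,z)$ and defines a flow $\phi^w_t$ on $M=(\mathbb R^n/\Gamma)\times\mathbb R^n$.

Let $H_w(x,p)=\max_u\{p\cdot u-L_w(x,u)\}$. The measure $e^{-H_w}dx\,dp$ is finite, since $H_w$ is superlinear, and it is invariant by Liouville's theorem. After normalization, the Legendre transformation carries it to a $\phi^w$-invariant probability measure $\mu_w$ on $M$. This measure is positive on every nonempty open set.

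By [10, Corollary 4], a problem is *MP-pseudoinvex* exactly when every extremal is Pareto optimal. The term is used below in this sense.

### 2.5 More definitions

Fix $T$ and a smooth arc $x$, and write $H^1_0=H^1_0([0,T];\mathbb R^n)$. The first variation $J'(x):H^1_0\to\mathbb R^k$ is given by
$$v\cdot J'(x)\eta=\int_0^T\mathcal E_v[x]\cdot\eta\,dt .$$
Set
$$\Lambda=\{v\in\mathbb R^k:\mathcal E_v[x]=0\text{ on }[0,T]\},\qquad \Omega=\Lambda\cap\Sigma,$$
$$\mathcal S=\{\mathcal E_v[x]|_{[0,T]}:v\in\mathbb R^k\},\qquad N=\ker J'(x),\qquad r=\dim\mathcal S .$$
Thus $\Omega$ is the compact convex set of multipliers of $x$. The range of $J'(x)$ is $\Lambda^\perp$, and all of it is attained on smooth variations. Hence $N$ has codimension $r=k-\dim\Lambda$, and its smooth elements are dense in it. For an extremal, $r\le k-1$.

Let $\mathcal A_v$ be the linearization of $\mathcal E_v$ at $x$. It is a second order linear differential operator with leading coefficient $-\partial_{uu}L_v$. The second variation of $v\cdot J$ is a continuous symmetric bilinear form $Q_v$ on $H^1_0$, linear in $v$. For smooth $\xi\in H^1_0$,
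$$Q_v(\xi,\eta)=\int_0^T\mathcal A_v\xi\cdot\eta\,dt .$$
Write $Q_v(\xi)=Q_v(\xi,\xi)$. For $v\in\Sigma$, this form is the sum of a coercive form and a compact one, so its index is finite.

The *Morse index* $\operatorname{ind}(w,z,T)$ is the index of $Q_w$ on $H^1_0$ along $x_{w,z}$. It is lower semicontinuous in $(w,z)$.

One says that $L_w$ has *conjugate points* if, along some $x_{w,z}$, a nonzero solution of $\mathcal A_w\xi=0$ vanishes at $0$ and at some $\tau>0$. By Jacobi's classical condition, $\operatorname{ind}(w,z,T)\ge1$ then holds for every $T>\tau$.

Two known results will be needed.

**Theorem 1** (Arcostanzo, Arnaud, Bolle and Zavidovique [5]) *If $L_w$ has no conjugate points, then for all $T>0$ and $a,b\in\mathbb R^n$ exactly one $w$-extremal joins $a$ to $b$ in time $T$.*

Minimizers of $w\cdot J$ exist and are $w$-extremals by Tonelli's theory; see Mather [17]. The extremal in Theorem 1 is therefore the unique solution of $\mathrm P(w)$.

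**Theorem 2** (Hopf [13] for $n=2$; Burago and Ivanov [7]) *A smooth Riemannian metric without conjugate points on a torus is flat.*

## 3 MP-pseudoinvexity and the Morse index

The horizon $T$ is fixed in this section.

### 3.1 The constant rank case

The first lemma produces one direction that is negative for a whole family of quadratic forms.

**Lemma 1** *Let $\Omega\subset\mathbb R^k$ be nonempty, compact and convex. Let $v\mapsto q_v$ be a linear family of quadratic forms on a real vector space. Suppose that $q_v$ has the same finite index $m\ge1$ for every $v\in\Omega$. Then some $\xi$ satisfies $q_v(\xi)<0$ for all $v\in\Omega$.*

*Proof* Each $v\in\Omega$ has an $m$-dimensional subspace on which $q_{v'}$ is negative definite for all $v'$ near $v$. By compactness, there is a finite-dimensional subspace $X$ on which every $q_v$, $v\in\Omega$, has index $m$. Let $\nu=\dim X$. If $\nu=m$, any nonzero $\xi\in X$ will do, so assume $\nu>m$.

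Give $X$ an inner product, and let $\lambda_1(v)\le\dots\le\lambda_\nu(v)$ be the eigenvalues of $q_v|_X$. There is $\varepsilon>0$ such that
$$\lambda_m(v)<-\varepsilon,\qquad \lambda_{m+1}(v)\ge0\qquad(v\in\Omega).$$
Because of this gap, the span $X_v^-$ of the first $m$ eigenvectors depends continuously on $v$. Its orthogonal complements form a vector bundle over $\Omega$, which is trivial because $\Omega$ is contractible. So there are linear maps $B_v:X\to\mathbb R^{\nu-m}$, continuous in $v$, with $\ker B_v=X_v^-$.

Suppose the conclusion fails. Then the open sets $\{q_v>-\varepsilon\}$, $v\in\Omega$, cover the unit sphere of $X$. Take a finite subcover, given by $v_1,\dots,v_s$, and put
$$\rho_i(\xi)=\max\{q_{v_i}(\xi)+\varepsilon,0\},\qquad v(\xi)=\frac{\sum_i\rho_i(\xi)v_i}{\sum_i\rho_i(\xi)}\in\Omega .$$
The map $v(\cdot)$ is continuous and even on the sphere, and $q_{v(\xi)}(\xi)>-\varepsilon$. Hence $\xi\notin X^-_{v(\xi)}$. It follows that $\xi\mapsto B_{v(\xi)}\xi$ is a continuous odd map from $S^{\nu-1}$ to $\mathbb R^{\nu-m}$ without zeros. Since $m\ge1$, this contradicts the Borsuk–Ulam theorem. □

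**Lemma 2** *Let $x$ be an extremal. If a smooth $\xi\in N$ satisfies $Q_v(\xi)<0$ for all $v\in\Omega$, then $x$ is not locally weak Pareto optimal.*

*Proof* Put $q=(Q_{e_1}(\xi),\dots,Q_{e_k}(\xi))$. If $q+\Lambda^\perp$ contained no negative vector, (S) would give $v\in\Sigma$ that is nonnegative on this affine space. Then $v\in\Lambda$ and $Q_v(\xi)=v\cdot q\ge0$, contrary to the assumption.

So there is a smooth $\eta\in H^1_0$ with $q+J'(x)\eta<0$. Since $J'(x)\xi=0$,
$$J\Big(x+s\xi+\frac{s^2}{2}\eta\Big)=J(x)+\frac{s^2}{2}\big(q+J'(x)\eta\big)+o(s^2)<J(x)$$
for small $s>0$. □

**Definition 1** Let $r(w,z)$ be the number $r$ of the arc $x_{w,z}$ on $[0,T]$. The *constant rank set* $\mathcal R_T$ consists of the points of $\mathbb R^k_{++}\times\mathbb R^{2n}$ near which $r(\cdot,\cdot)$ is constant.

This definition restricts the rank only along the finite-dimensional family of extremals. It allows $\Omega$ to have any dimension.

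**Proposition 1** *Let $(w,z)\in\mathcal R_T$ and $x=x_{w,z}$. Then the index of $Q_v|_N$ is the same for all $v\in\Omega$.*

*Proof* For $v\in\Lambda$ define, with no boundary conditions,
$$\mathcal K_v=\{\xi\in C^\infty([0,T];\mathbb R^n):\mathcal A_v\xi\in\mathcal S\}.$$
If $v\ge0$ and $v\ne0$, the leading coefficient of $\mathcal A_v$ is invertible, so
$$\dim\mathcal K_v=2n+r. \tag{1}$$

*Step 1: $\mathcal K_v=\mathcal K_w$ for every $v\in\Omega$.* Let $\xi\in\mathcal K_w$, say $\mathcal A_w\xi=-\mathcal E_h[x]$ with $h\in\mathbb R^k$. Put $\zeta=(\xi(0),\dot\xi(0))$ and, for small $s$, let $x_s=x_{w+sh,\,z+s\zeta}$. Differentiating $\mathcal E_{w+sh}[x_s]=0$ shows that $\partial_sx_s|_{s=0}$ solves the same linear initial value problem as $\xi$. Hence it equals $\xi$.

The space $\Lambda$ of the arc $x_s$ is the kernel of the Gram matrix
$$\Big(\int_0^T\mathcal E_{e_i}[x_s]\cdot\mathcal E_{e_j}[x_s]\,dt\Big)_{i,j=1}^k. \tag{2}$$
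This matrix is smooth in $s$ and has constant rank near $s=0$. The orthogonal projection $P_s$ onto its kernel is therefore smooth. Given $v\in\Omega$, put $v_s=P_sv$. Then $v_0=v$ and $\mathcal E_{v_s}[x_s]=0$. Differentiation gives
$$\mathcal A_v\xi=-\mathcal E_{v'}[x]\in\mathcal S,\qquad v'=\partial_sv_s|_{s=0}.$$
Thus $\mathcal K_w\subset\mathcal K_v$, and (1) gives equality.

*Step 2: the null space of $Q_v|_N$ does not depend on $v\in\Omega$.* An element $\xi\in N$ lies in this null space exactly when $Q_v(\xi,\cdot)$ is a linear combination of the functionals defining $N$. This means that, for some $\psi\in\mathcal S$,
$$Q_v(\xi,\eta)=\int_0^T\psi\cdot\eta\,dt\qquad\text{for all }\eta\in H^1_0 .$$
Weak solutions of the regular equation $\mathcal A_v\xi=\psi$ are smooth. So the null space is $\mathcal K_v\cap N$, which equals $Z:=\mathcal K_w\cap N$ by Step 1.

*Step 3.* Let $N'$ be the orthogonal complement of $Z$ in $N$. For $v\in\Omega$, the self-adjoint operator representing $Q_v$ on $N'$ is injective by Step 2. It is a compact perturbation of a coercive operator, so it is invertible. It also depends continuously on $v$ in norm. Hence its negative spectral projection is norm continuous, and has constant rank on the connected set $\Omega$. This rank is the index of $Q_v|_N$. □

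**Theorem 3** *Let $(w,z)\in\mathcal R_T$, and assume that $x_{w,z}$ is locally weak Pareto optimal on $[0,T]$. Then $Q_v\ge0$ on $N$ for every $v\in\Omega$. In particular, $\operatorname{ind}(w,z,T)\le k-1$.*

*Proof* Let $m$ be the common index in Proposition 1. By density, it is also the index of each $Q_v$, $v\in\Omega$, on the smooth elements of $N$. If $m\ge1$, Lemma 1 gives a smooth $\xi\in N$ on which all these forms are negative. Lemma 2 then contradicts optimality.

So $m=0$. A positive multiple of $w$ lies in $\Omega$, and hence $Q_w$ is nonnegative on a subspace of codimension $r\le k-1$. □

### 3.2 The general case

Consider the following condition.

**(D$_T$)** The pairs $(w,z)$ for which $x_{w,z}$ is locally weak Pareto optimal on $[0,T]$ are dense in $\mathbb R^k_{++}\times\mathbb R^{2n}$.

It holds, in particular, if $\mathrm{MCP}(T,a,b)$ is MP-pseudoinvex for all $a,b$.

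**Theorem 4** *Assume (H1)–(H3) and (D$_T$). Then $\operatorname{ind}(w,z,T)\le k-1$ for all $w\in\Sigma$ and $z\in\mathbb R^{2n}$.*

*Proof* The function $r(w,z)$ is the rank of a continuous matrix, as in (2). So it is lower semicontinuous and takes finitely many values. In any nonempty open set, the points where it attains its maximum form a nonempty open subset. Thus $\mathcal R_T$ is open and dense.

By (D$_T$) and Theorem 3, the bound holds on a dense subset of $\mathbb R^k_{++}\times\mathbb R^{2n}$. Lower semicontinuity of the index extends it to all $z$ and all nonzero $w\ge0$. □

The optimality of the neighbouring extremals is essential.

**Example 1** Let $n=1$, $L_1=\frac12u^2-\cos x$ and $L_2=\frac12u^2+\cos x$. With $a=b=0$, the arc $x\equiv0$ is the unique minimizer of $J_1$, so it is Pareto optimal on every horizon. Every $w\in\Sigma$ is a multiplier, and
$$Q_w(\xi)=\int_0^T\big(\dot\xi^2+(w_1-w_2)\xi^2\big)\,dt .$$
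For $w_2>w_1$, the index tends to infinity with $T$.

The next example shows that Theorem 4 is sharp for every $k\ge2$. It also shows that sufficiency on a bounded range of horizons does not give scalarization.

**Example 2** Let $n=k-1$, and let $\theta_1,\dots,\theta_k\in[-1,1]^n$ be the vertices of a simplex with $0$ in its interior. Put
$$W(s)=\tfrac12\sin s-\tfrac1{16}\sin2s,\qquad L_j(x,u)=\tfrac12|u|^2+\sum_{i=1}^n\big(\cos x_i+\theta_{ji}W(x_i)\big).$$
Then (H1)–(H3) hold, $W'(0)=\frac38$, and $W''(s)=-\frac12\sin s\,(1-\cos s)$. With $\theta_w=\sum_jw_j\theta_j$ for $w\in\Sigma$, the $w$-extremals solve
$$\ddot x_i=-\sin x_i+\theta_{wi}W'(x_i). \tag{3}$$

*Claim: there is $T_0>\pi$ such that $\mathrm{MCP}(T,a,b)$ is MP-pseudoinvex for all $T\le T_0$ and all $a,b$.*

Let $x$ be a $w$-extremal and let $x+\xi$ be feasible, with $\xi\neq0$. Put $d=J(x+\xi)-J(x)$. For $|\theta|\le1$, the second derivative of $\cos s+\theta W(s)$ is at least $-1+\frac12(1-\cos s)$. Taylor's formula therefore gives
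$$2\,w\cdot d\ge\int_0^T\Big(|\dot\xi|^2-|\xi|^2+\sum_i\Psi(x_i,\xi_i)\,\xi_i^2\Big)dt, \tag{4}$$
where
$$\Psi(s,h)=\int_0^1(1-\rho)\big(1-\cos(s+\rho h)\big)\,d\rho .$$
This function is continuous, nonnegative and periodic in $s$. It vanishes only when $h=0$ and $\cos s=1$, and it tends to $\frac12$ uniformly in $s$ as $|h|\to\infty$. For $T\le\pi$, (4) and Wirtinger's inequality give $w\cdot d>0$.

If the claim fails, there is a sequence of such data with $T\downarrow\pi$ and $d\le0$. In what follows the sequence index is suppressed and subsequences are taken freely. Put $\sigma=\|\xi\|_{L^2}$ and $\zeta=\xi/\sigma$, extended by zero beyond $T$. By (4),
$$\int|\dot\zeta|^2\,dt\le1,\qquad \sum_i\int_0^T\Psi(x_i,\xi_i)\,\zeta_i^2\,dt\le1-\frac{\pi^2}{T^2}\to0 .$$
So $\zeta$ converges uniformly, and weakly in $H^1$, to a function of unit $L^2$ norm supported in $[0,\pi]$. By the equality case of Wirtinger's inequality, the limit on $[0,\pi]$ is $c\sin t$, with $c\in\mathbb R^n\setminus\{0\}$.

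Fix $i$ with $c_i\ne0$. Then $\Psi(x_i,\xi_i)\to0$ a.e. on $(0,\pi)$. Hence $\xi_i\to0$ and $\cos x_i\to1$ a.e., and in particular $\sigma\to0$. By (3), $\ddot x_i$ is uniformly bounded. If $|\dot x_i(0)|\to\infty$, integration by parts would give $\int_0^\pi\cos x_i\,dt\to0$, which is impossible. So, modulo $2\pi$, $x_i$ converges uniformly to a solution of the limit of (3), and this solution is $0$. Since $W'(0)\ne0$, it follows that $\theta_{wi}\to0$.

Finally, $-\sigma^2/2\le w\cdot d\le0$ by (4), and
$$d_j-w\cdot d=\sum_i(\theta_{ji}-\theta_{wi})\int_0^T\big(W(x_i+\xi_i)-W(x_i)\big)\,dt .$$
The terms with $c_i=0$ are $o(\sigma)$, since $W$ is Lipschitz. Therefore $d_j/\sigma\to\frac34\,\theta_j\cdot c$. This limit is positive for some $j$, because $0$ is interior to the simplex. That contradicts $d\le0$ and proves the claim.

Now let $\pi<T\le T_0$ and $a=b=0$. The arc $x\equiv0$ has exactly one multiplier, determined by $\theta_w=0$. Its second variation $\int_0^T(|\dot\xi|^2-|\xi|^2)\,dt$ is negative definite on $\{c\sin(\pi t/T):c\in\mathbb R^n\}$. So this Pareto optimal process has index $k-1$ and solves no weighting problem.

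Replacing $L(x,u)$ by $L(x,\kappa u)$ multiplies $T_0$ by $\kappa$, so $T_0$ can be made arbitrarily large. One may also take an increasing diffeomorphism $s:[0,\infty)\to[0,T_0)$ and the time-dependent costs $s'(t)L(x,u/s'(t))$. These give MP-pseudoinvex problems on *all* horizons, and scalarization still fails. Autonomy is thus needed in the next section.

## 4 Long horizons and scalarization

### 4.1 The equivalence

**Proposition 2** *Assume (H1)–(H3) and (D$_T$). Let $w\in\Sigma$, let $0<\tau\le T$, and let $\mu$ be a $\phi^w$-invariant probability measure on $M$. Then*
$$\int_M\operatorname{ind}(w,z,\tau)\,d\mu(z)\le\frac{k-1}{\lfloor T/\tau\rfloor}. \tag{5}$$

*Proof* Variations supported in nonoverlapping intervals are $Q_w$-orthogonal. Since the problem is autonomous, Theorem 4 gives
$$\sum_{i=0}^{\lfloor T/\tau\rfloor-1}\operatorname{ind}(w,\phi^w_{i\tau}z,\tau)\le\operatorname{ind}(w,z,T)\le k-1 .$$
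All terms on the left have the same integral with respect to $\mu$. □

**Theorem 5** *Under (H1)–(H3), the following statements are equivalent.*

1. *(D$_T$) holds for arbitrarily large $T$.*
2. *$\mathrm{MCP}(T,a,b)$ is MP-pseudoinvex for all $T,a,b$.*
3. *For all $T,a,b$ and all $w\in\Sigma$, there is exactly one feasible $w$-extremal, and it is the unique solution of $\mathrm P(w)$.*
4. *No $L_w$, $w\in\Sigma$, has conjugate points.*

*Proof* Assume statement 1, and fix $w\in\Sigma$ and $\tau>0$. Apply (5) with $\mu=\mu_w$ and let $T\to\infty$. The set $\{z\in M:\operatorname{ind}(w,z,\tau)\ge1\}$ then has measure zero. It is open, and $\mu_w$ has full support, so it is empty. Since $\tau$ is arbitrary, Jacobi's condition gives statement 4.

Statement 4 implies 3 by Theorem 1. A unique minimizer of $w\cdot J$ with $w\in\Sigma$ is Pareto optimal, so 3 implies 2. Clearly 2 implies 1. □

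Inequality (5) also locates the failure of sufficiency. Suppose that $\{z:\operatorname{ind}(w,z,\tau)\ge1\}$ has measure $\delta>0$ for some invariant probability measure. Then on every horizon $T\ge\tau\big(1+(k-1)/\delta\big)$, a nonempty open set of pairs in $\mathbb R^k_{++}\times\mathbb R^{2n}$ gives extremals that are not even locally weak Pareto optimal.

**Corollary 1** *Assume (H1)–(H3) and the statements of Theorem 5. Fix $T,a,b$, and let $x^w$ be the solution of $\mathrm P(w)$.*

*(a) The set $Y=\{J(x):x\text{ feasible}\}+\mathbb R^k_+$ is convex.*

*(b) The Pareto optimal processes, the weak Pareto optimal processes and the feasible extremals all coincide with the image of the continuous map $w\mapsto x^w$, $w\in\Sigma$.*

*(c) If $\bar x$ is feasible and Lipschitz, and $x\ne\bar x$ is feasible, there is a smooth $\eta\in H^1_0$ with $J(x)-J(\bar x)>J'(\bar x)\eta$.*

*Proof* Since there are no conjugate points, the derivative of $u_0\mapsto x_{w,(a,u_0)}(T)$ is invertible. The implicit function theorem and uniqueness show that $x^w$ depends continuously on $w$ in $C^1$. So $y(w)=J(x^w)$ is continuous.

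(a) Let $c\in\operatorname{co}Y$. The function $\varphi(w)=w\cdot(y(w)-c)$ is nonpositive on $\Sigma$. Let $\varphi^*\le0$ be its maximum, attained at $w^*$. For $w_s=(1-s)w^*+se_j$ with $0<s\le1$, the optimality of $x^{w^*}$ gives
$$\varphi^*\ge\varphi(w_s)\ge(1-s)\varphi^*+s\big(y_j(w_s)-c_j\big).$$
Thus $y_j(w_s)-c_j\le\varphi^*\le0$. Letting $s\to0$ for each $j$ gives $y(w^*)\le c$, so $c\in Y$.

(b) If $\bar x$ is weak Pareto optimal, apply (S) to $Y-J(\bar x)$. Then $\bar x$ solves some $\mathrm P(w)$, so $\bar x=x^w$. The remaining inclusions follow from Theorem 5.

(c) If there is no such $\eta$, apply (S) to the affine space of vectors $J'(\bar x)\eta-J(x)+J(\bar x)$. This gives $v\in\Sigma$ with $v\cdot J'(\bar x)=0$ and $v\cdot J(x)\le v\cdot J(\bar x)$. By the du Bois-Reymond lemma and (H2), $\bar x$ is a $v$-extremal. It is then the unique solution of $\mathrm P(v)$, a contradiction. □

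Part (c) is invexity of the objectives with a common kernel. It is the inequality defining MP-invexity in [10, Definition 3], with the difference quotient in the control replaced by its limit. Nothing is claimed here about that definition for every value of its step parameter.

### 4.2 Explicit criteria

**Lemma 3** *Assume (H1)–(H3) and the statements of Theorem 5. Then each $L_j(\cdot,0)$ is constant and each one-form $\partial_uL_j(x,0)\cdot dx$ is closed.*

*Proof* The constant arc at a maximum point of $L_j(\cdot,0)$ is an $e_j$-extremal, so it minimizes $J_j$ on every horizon. Compare it with an arc that moves to a minimum point in unit time, rests there, and returns in unit time. Letting $T\to\infty$ shows that the maximum equals the minimum, say $c_j$.

All constant arcs are now $e_j$-extremals, and hence minimizers. For a smooth loop $\gamma:[0,1]\to\mathbb R^n$, as $T\to\infty$,
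$$0\le J_j\big(\gamma(\cdot/T)\big)-Tc_j\longrightarrow\oint_\gamma\partial_uL_j(x,0)\cdot dx .$$
Reversing $\gamma$ shows that the integral vanishes. □

**Corollary 2** *Assume (H1)–(H3) and $n=1$. The statements of Theorem 5 hold if and only if each $L_j(\cdot,0)$ is constant.*

*Proof* Necessity follows from Lemma 3. Conversely, all constant arcs are $w$-extremals, so $\xi\equiv1$ solves $\mathcal A_w\xi=0$ along them. Along any other $w$-extremal, $\dot x$ solves this equation and never vanishes, by uniqueness for the initial value problem. Sturm's separation theorem excludes conjugate points in both cases. □

**Corollary 3** *Let*
$$L_j(x,u)=\tfrac12\,u\cdot G_j(x)u+\beta_j(x)\cdot u+V_j(x),$$
*with smooth $\Gamma$-periodic coefficients and $G_j$ symmetric positive definite. Then $\mathrm{MCP}(T,a,b)$ is MP-pseudoinvex for all $T,a,b$ if and only if every $V_j$ is constant, every $\beta_j\cdot dx$ is closed, and the metric $G_w=\sum_jw_jG_j$ is flat for every $w\in\Sigma$.*

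*Proof* The first two conditions are necessary by Lemma 3. When they hold, the terms $\beta_j\cdot u+V_j$ do not contribute to $\mathcal E_w$. The conjugate points of $L_w$ are then those of $G_w$. Flat metrics have none, and Theorem 2 gives the converse. Now apply Theorem 5. □

The condition on the mixed weights cannot be checked one objective at a time.

**Example 3** Let $n=k=2$, $|c|<1$, and
$$L_1=\tfrac12(2+\sin x_1)u_1^2+\tfrac12(2+\sin x_2)u_2^2,\qquad L_2=\tfrac12|u|^2+c\,u_1u_2 .$$
Both metrics are flat, so the maximum principle is sufficient for each objective separately. Brioschi's formula gives the curvature of $G_w$ as
$$\frac{c\,w_1^2w_2\cos x_1\cos x_2}{4(\det G_w)^2}.$$
If $c\ne0$, then on every sufficiently long horizon some extremals are strictly dominated by arbitrarily close processes.

If $c=0$, Theorem 5 and Corollary 1 apply, although $L_1$ is not convex. The objectives are in conflict whenever $a\ne b$. Indeed, the minimizer of $J_2$ has constant velocity, whereas the minimizer of $J_1$ keeps each $(2+\sin x_i)\dot x_i^2$ constant.

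### 4.3 Costs without smoothness or convexity

Hypothesis (H2) excludes objectives that depend only on the state. The following result allows them. It requires global optimality, and the weight it produces may differ from the given one.

**Theorem 6** *Let $L_1,\dots,L_k$ be continuous and satisfy (H3). Let $w\in\Sigma$ be such that $L_w$ satisfies (H1) and (H2). Admit only processes with essentially bounded controls. Suppose that every $w$-extremal is weak Pareto optimal on every horizon. Then for each $z$ there is $v\in\Sigma$ such that $x_{w,z}$ solves $\mathrm P(v)$ on $[0,T]$ for all $T>0$.*

*Proof* For $\tau>0$ and a Lipschitz $\xi$ on $[0,\tau]$ vanishing at both ends, put
$$d(z,\tau,\xi)=\int_0^\tau\big(L(x_{w,z}+\xi,\dot x_{w,z}+\dot\xi)-L(x_{w,z},\dot x_{w,z})\big)\,dt .$$
This vector depends continuously on $z\in M$. Let $D(z)$ be the set of all these vectors as $\tau$ and $\xi$ vary.

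Suppose first that $z$ is recurrent, that is, $\phi^w_{t}z\to z$ along a sequence $t\to\infty$. Assume that $\operatorname{co}D(z)$ contains a negative vector. Approximating the coefficients by rationals and clearing denominators gives a finite sum, with repetitions allowed,
$$\sum_{i=1}^sd(z,\tau_i,\xi_i)<0 .$$
Choose times $t_i\ge0$ such that the intervals $[t_i,t_i+\tau_i]$ are disjoint and the points $\phi^w_{t_i}z$ are so close to $z$ that
$$\sum_{i=1}^sd(\phi^w_{t_i}z,\tau_i,\xi_i)<0 .$$
Add $\xi_i(\cdot-t_i)$ to $x_{w,z}$ on the $i$th interval. On a horizon containing all the intervals, this lowers every objective and keeps the endpoints, a contradiction. By (S), some $v\in\Sigma$ is therefore nonnegative on $D(z)$.

Recurrent points are dense, by Poincaré's recurrence theorem applied to $\mu_w$. For arbitrary $z$, take recurrent points $z_l\to z$ whose weights $v_l$ converge to some $v\in\Sigma$. Passing to the limit in $v_l\cdot d(z_l,\tau,\xi)\ge0$ gives $v\cdot d(z,\tau,\xi)\ge0$ for all $\tau$ and $\xi$. □

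**Example 4** Let $L_1=\frac12u_1^2$, $L_2=\frac12u_2^2+\cos x_2$ and $w=(\frac12,\frac12)$. Every $w$-extremal minimizes $J_1$, so Theorem 6 applies. However, $x\equiv0$ does not solve $\mathrm P(w)$ when $T>\pi$. Hence one cannot always take $v=w$ in Theorem 6.

## 5 Conclusion

Sufficiency of the maximum principle and exactness of scalarization are different properties on any prescribed finite horizon. For autonomous, fully actuated problems with fixed endpoints satisfying (H1)–(H3), the first implies the second once it holds for all endpoints and arbitrarily long horizons. Pareto optimality of the extremals leaves room for at most $k-1$ negative directions of each weighted second variation. A single conjugate point, repeated by recurrence, would produce arbitrarily many.

Example 2 shows that the number $k-1$, the unbounded horizons and the autonomy cannot be dispensed with. Whether periodicity in the state can be removed is not settled here, and neither is the case of constrained controls or underactuated systems.
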